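# Sharp Pointwise Adaptation to Smoothness and to Symmetric Noise in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function at a point when the errors are independent and symmetric, with unknown and possibly different laws. Chichignoud [2011] obtained the adaptive rate $(\ln n/n)^{\beta/(2\beta+d)}$ over Hölder classes in this model. We construct one estimator that attains the exact adaptive constant, knowing neither the Hölder class nor the noise. If the averaged noise law converges, the constant is set by the Fisher information of the limit. If the noise density has finitely many jumps, zeros or poles of unknown index $\alpha<2$ at unknown places, the same estimator attains the polynomially faster rate $(\ln n/n)^{\beta/(\alpha\beta+d)}$, with a constant set by a Jensen–Shannon divergence. Matching lower bounds hold among the estimators that keep the best rate at smooth functions under small symmetric perturbations of the noise. For the usual regular laws no perturbation is needed.

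**Key words:** adaptation, exact constant, Fisher information, Jensen–Shannon divergence, pointwise estimation, robust estimation.

**AMS subject classification:** Primary 62G08; secondary 62G20, 62G35.

## 1. Introduction

We observe $(X_i,Y_i)$, $i=1,\dots,n$, with
$$Y_i=f(X_i)+\xi_i, \tag{1.1}$$
and we estimate $\theta=f(x_0)$ at a fixed $x_0\in[0,1]^d$. The pairs $(X_i,\xi_i)$ are independent and $X_i$ is uniform on $[0,1]^d$. The conditional law $G_i(\cdot|x)$ of $\xi_i$ given $X_i=x$ is symmetric about zero. It is unknown, it may depend on $i$, $x$ and $n$, and it need not have moments.

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$, and put
$$[f]_\beta=\max_{|p|=\lfloor\beta\rfloor}\ \sup_{x\ne y}\frac{|\partial^pf(x)-\partial^pf(y)|}{\|x-y\|_1^{\beta-\lfloor\beta\rfloor}}.$$
The Hölder ball $\mathbb H_d(\beta,L,M)$ consists of the functions with $[f]_\beta\le L$ and $\sum_{|p|\le\lfloor\beta\rfloor}\|\partial^pf\|_\infty\le M$. We fix $r\ge1$ and an upper bound $b>0$ for $\beta$. The maximal risk over a class $\mathbb H$ is $R_{n,r}[\tilde f,\mathbb H]=\sup_{f\in\mathbb H}\mathbb E_f|\tilde f-f(x_0)|^r$.

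**Motivation.** Chichignoud [2011] applied the method of Lepski [1990] to local polynomial M-estimators. His main theorem gives the rate $(\ln n/n)^{\beta/(2\beta+d)}$ for $\beta<b$ and $n^{-b/(2b+d)}$ for $\beta=b$. It assumes unimodal noise densities, a known $M$, and a known lower bound on the expected curvature of the contrast. The constant is not determined, and a remark after the theorem raises the question of minimizing it through the contrast.

For Gaussian noise this rate cannot be improved. We answer the two questions that remain: what the best constant is when the noise is unknown, and how much faster one can go when the noise allows it.

**Adaptive estimation.** The same rate is reached with local medians by Brown, Cai and Zhou [2008] and Cai and Zhou [2009]; see also Reiss, Rozenholc and Cuenod [2009]. Chichignoud and Lederer [2014] select the contrast from the data. Their bound involves the smallest Huber-type variance over a family of convex contrasts, up to a numerical factor. They also treat anisotropy, as do Chichignoud and Loustau [2015]. Young, Shah and Samworth [2026] reach the Fisher information without symmetry, under moment conditions. Their bandwidth is tuned to the smoothness, and their risk is within a factor, depending on $\beta$ and $d$, of a lower bound. Exact pointwise adaptive constants in Gaussian white noise go back to Lepski and Spokoiny [1997], Tsybakov [1998] and Klemelä and Tsybakov [2001].

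For a location parameter, efficient adaptation to a regular symmetric density is classical (Stone [1975]). Singular densities permit faster rates (Ibragimov and Has'minskii [1981]). Adaptation to such rates in parametric models, up to logarithmic or constant factors, is studied by Compton and Valiant [2025], Compton and Schramm [2026] and Wang and Gao [2026]. Jirak, Meister and Reiß [2014] adapt, at the level of rates, to the smoothness and to the sharpness of one-sided errors.

Our result is expressed through the Jensen–Shannon divergence $J(t)$ between $g(\cdot-t)$ and $g(\cdot+t)$, where $g$ is the noise density. For the densities considered, $J(t)\sim\kappa|t|^\alpha$ as $t\to0$. A finite Fisher information $I$ gives $\alpha=2$ and $\kappa=I/2$, and singularities give $\alpha<2$. For every $\beta<b$, $L$ and $M$, the maximal risk of our estimator is asymptotically equivalent to $\psi_n^r$, where
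$$\psi_n=L^{\frac d{\alpha\beta+d}}\left(\frac{\lambda\ln n}{\kappa\Lambda n}\right)^{\frac\beta{\alpha\beta+d}},\qquad \lambda=\frac{rb}{\alpha b+d}-\frac{r\beta}{\alpha\beta+d}, \tag{1.2}$$
and $\Lambda$ is the value of the extremal problem (3.1). The estimator uses only $b$ and $r$. To our knowledge, neither the exact constant under unknown symmetric noise nor the faster adaptive rates for this class of singular densities have been published. Corollary 1 recovers the rates of Chichignoud [2011] under weaker assumptions.

**Exponential inequality.** Instead of minimizing a contrast, we test whether the residuals of a candidate function are symmetric. The statistic is a mixture of products $\prod_i(1+\text{an odd function of the $i$th residual})$. Such products are well known; see Efron [1969], de la Peña [1999], Ramdas, Ruf, Larsson and Koolen [2020] and Vovk and Wang [2022]. The best one against a fixed alternative is identified by Larsson, Ramdas and Ruf [2024]. Multiscale sign and signed-rank tests are used in regression by Dümbgen [2007] and Rohde [2008].

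Our main tool is an inequality, uniform over the candidates, showing that the mixture recovers the whole Jensen–Shannon divergence at a cost of order $\ln\ln n$. Adaptation to the smoothness already costs $\lambda\ln n$, so adaptation to the noise is free.

**Perspectives.**

- The results are asymptotic, and no efficient algorithm is proposed.
- For singular noise, the lower bound uses errors that depend on the design. We do not claim that $\psi_n$ is optimal when singular errors are known to be independent of the design. Its power of $n$ is optimal even then (Remark 1).
- The constant at $\beta=b$, anisotropic classes and degenerate designs are not treated.

Section 2 defines the statistic and states the exponential inequality. Section 3 contains the lower bound, Section 4 the estimator and the main result, and Section 5 applications. The main proofs are in Section 6 and the lemmas are proved in the Appendix.

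## 2. Exponential inequality for the symmetry statistic

Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on the function $f$ in the ball considered. Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor b\rfloor$. Put
$$h_0=n^{-1/(2b+d)},\qquad \mathcal H=\{2^{-j}h_0:j\ge0\},\qquad \mathcal T=\{2^{j}h_0^b:j\in\mathbb Z\}.$$
Let $\mathcal C=\bigcup_{s>0}s^{-1}([0,1]^d-x_0)$; this cone is $\mathbb R^d$ if $x_0$ is interior. Set $Q=\mathcal C\cap[-1,1]^d$ and $W(s)=x_0+sQ$. The sup-norm on $W(s)$ is denoted by $\|\cdot\|_{W(s)}$.

The noise enters through $\bar G_{n,x}=n^{-1}\sum_iG_i(\cdot|x)$. We work under either of two assumptions, each of which defines a pair $(\alpha,\kappa)$.

**Assumption 1.** *There is a nonzero measure $G$ such that $\int q\,d\bar G_{n,x}\to\int q\,dG$ for every $q\in C_c(\mathbb R)$, uniformly in $x\in W(h_0)$.*

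Here mass may escape to infinity. We put $\alpha=2$ and $\kappa=I(G)/2$, where
$$I(G)=\sup_{q\in C_c^1(\mathbb R)}\int(2q'-q^2)\,dG\in(0,\infty].$$
If $I(G)=\infty$, then $\kappa$ denotes an arbitrary positive number. For a probability law, $I(G)$ is finite exactly when $G$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and it then equals this integral (Huber and Ronchetti [2009], Theorem 4.2).

**Assumption 2.** *All the $\bar G_{n,x}$ have the same density $g$. There are $\alpha\in(0,2)$ and a finite symmetric set $S\subset\mathbb R$ such that:*

1. *For $a\in S$, the limits $c_a^\pm=\lim_{z\downarrow0}z^{1-\alpha}g(a\pm z)$ exist and are finite.*
2. *Off $S$, the function $\sqrt g$ is locally absolutely continuous, and $(\sqrt g)'(z)^2\le C\operatorname{dist}(z,S)^{\alpha-3}+\mu(z)$ for some $\mu\in L_1(\mathbb R)$.*
3. *The set $S^*$ of those $a\in S$ for which $\gamma_a(z)=c_a^{\operatorname{sign}z}|z|^{\alpha-1}$ is not constant is nonempty.*

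In this case we put
$$\kappa=\sum_{a\in S^*}\int\mathsf j\big(\gamma_a(z-1),\gamma_a(z+1)\big)\,dz,\qquad \mathsf j(p,q)=\frac p2\ln\frac{2p}{p+q}+\frac q2\ln\frac{2q}{p+q}.$$
From $\ln x\le x-1$ we get
$$0\le\mathsf j(p,q)\le\frac{(p-q)^2}{2(p+q)}\le(\sqrt p-\sqrt q)^2. \tag{2.1}$$
Hence $\kappa<\infty$, and $\kappa>0$ by item 3.

We also consider small symmetric perturbations of the noise. Let $\mathcal Z_n$ be the set of measurable functions $\zeta$ that vanish outside $W(h_0)$ and satisfy
$$|\zeta(x)|\le1/\ln n,\qquad n\|x-x_0\|_\infty^d\,|\zeta(x)|^\alpha\le\ln^2n.$$
The noise *perturbed by* $\zeta$ is $\xi_i+\sigma_i\zeta(X_i)$, where the $\sigma_i$ are independent fair signs.

**Construction.** We first look for singularities of the noise, using observations away from $x_0$. Fix an interior point $x_1\ne x_0$ and put $W'(s)=x_1+[-s,s]^d$. Let $\mathcal P_n$ consist of the $P\in\mathcal P$ whose coefficients in powers of $x-x_1$ lie in $n^{-b}\mathbb Z\cap[-n,n]$. Consider the $O(\ln^2n)$ pairs $(s,\tau)\in\mathcal H\times\mathcal T$ with $s\ge1/n$ and $n^{-b}\le\tau\le1$. For such a pair and $P\in\mathcal P_n$, put
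$$N^\pm=\#\{i:X_i\in W'(s),\ 0<\pm(Y_i-P(X_i))\le\tau\},\qquad D(P,s,\tau)=\big|\sqrt{N^+}-\sqrt{N^-}\big|.$$
Square roots of counts are compared in a similar way by Compton and Valiant [2025].

Let $\tau_0$ be the largest element of $\mathcal T$ below $e^{-\sqrt{\ln n}}$. Define $\hat\alpha$ as the projection onto $[1/n,2]$ of
$$\frac{\ln\big(\max_PD^2(P,h_0,\tau_0)/(nh_0^d)\big)}{\ln\tau_0}-(\ln n)^{-1/3}.$$
Call $P$ an *edge* at $(s,\tau)$ if $D(P,s,\tau)\ge\ln n$. Let $\mathcal A(s,\tau)$ be the $\tau\ln n$-neighbourhood of
$$\{0\}\cup\big\{\tfrac12(P(x_1)-P'(x_1)):P,P'\text{ edges at }(s,\tau)\big\}.$$
Let $\hat\pi$ be the average, over all the pairs, of the uniform laws on the sets $\mathcal A(s,\tau)$.

Next we fix a countable family of *templates* on $Q\times\mathbb R$. It is the rational linear span of the products $p(y)q(z)$, where:

- $p$ is a tent $(1-\|y-y'\|_\infty/\delta)_+$ with rational $y'$ and $\delta$, and $0<\delta<\|y'\|_\infty$;
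- $q$ is $\tanh$, or belongs to a fixed countable subset of $C_c^1(\mathbb R)$ which contains, for each integer $l$, a $C^1$-dense set of functions supported in $[-l,l]$.

Every template is bounded, is Lipschitz in $z$, and vanishes near $y=0$.

A *test* $(s,\Phi)$ is drawn from the following law $\Pi$. Draw $(s,t)=(2^{-j}h_0,2^{j'}h_0^b)\in\mathcal H\times\mathcal T$ with probability proportional to $(1+j)^{-2}(1+|j'|)^{-2}$. Independently, draw a finite list of templates $\chi_1,\dots,\chi_l$ from a fixed law that charges every list, and independent *anchors* $a_1,\dots,a_l$ from $\hat\pi$. With probability $1/2$ each, let $\Phi(y,z)$ be the odd part in $z$ of
$$t\chi_1(y,z)\qquad\text{or of}\qquad\sum_{k\le l}\chi_k\Big(y,\frac{z-a_k}t\Big). \tag{2.2}$$
For a continuous candidate $F$ and $h\in\mathcal H$, the *symmetry statistic* is
$$E_h(F)=\int\mathbf 1_{\{s\le h\}}\prod_{i:X_i\in W(s)}\Big(1+\tanh\Phi\Big(\frac{X_i-x_0}s,\,Y_i-F(X_i)\Big)\Big)\,d\Pi(s,\Phi).$$

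**Exponential inequality.** Condition on the design and on the errors with $X_i\notin W(h_0)$. Then $\Pi$ is fixed, and the remaining errors are independent and symmetric. So $\mathbb E_fE_{h_0}(f)=1$. With $E^*=1\vee E_{h_0}(f)$, we have for any symmetric noise
$$E_h(f)\le E^*\quad\text{for all }h\in\mathcal H,\qquad \mathbb E_fE^*\le2. \tag{2.3}$$
The next proposition shows that the statistic is large at every wrong candidate. Put $\varphi_n=n^{-\beta/(\alpha\beta+d)}$.

**Proposition 1.** *Let Assumption 1 or 2 hold. Let $\beta\in(0,b]$, $L,M,B>0$ and $\epsilon\in(0,1)$. There are $\eta,c,C>0$ such that, for large $n$ and every $f\in\mathbb H_d(\beta,L,M)$, there exist an event $\Omega_0$ and a random variable $V\ge0$ with*
$$\mathbb P_f(\Omega_0^c)\le e^{-c\ln^2n},\qquad \mathbb P_f(V>C\ln\ln n+z)\le Ce^{-cz}\quad(z\ge0),$$
*for which the following holds on $\Omega_0$. Let $s\le h$ be in $\mathcal H$, let $P\in\mathcal P$, and let $F$ be continuous, with*
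$$U:=\|f-P\|_{W(s)}\ge\varphi_n\vee\frac{Ls^\beta}B,\qquad\|F-P\|_{W(s)}\le\eta U. \tag{2.4}$$
*Then $T=\ln_+E_h(F)+V$ satisfies*
$$T\ge c\,ns^d(U\wedge1)^\alpha, \tag{2.5}$$
$$T\ge\min\Big\{c\,ns^d,\ (1-\epsilon)\kappa n\int_{W(s)}|f-P|^\alpha\Big\}. \tag{2.6}$$
*Moreover:*

1. *Under Assumption 1 and for $s=h_0$, (2.5) holds with $V$ replaced by a variable $V_0$ such that $\mathbb P_f(V_0>z)\le Ce^{-cz}$.*
2. *Under Assumption 2, $\alpha-2(\ln n)^{-1/3}\le\hat\alpha\le\alpha$ on $\Omega_0$. If the noise is perturbed by any $\zeta\in\mathcal Z_n$, the conclusions remain true after adding $C\ln^2n$ to $T$.*

## 3. Lower bound on $\mathbb H_d(\beta,L,M)$

**Preliminaries.** The constant $\Lambda$ in (1.2) is
$$\Lambda=\inf\Big\{\int_{\mathcal C}|v|^\alpha:\ v(0)=1,\ [v+P]_\beta\le1\text{ on }\mathcal C\text{ for some polynomial }P\text{ of degree}\le\beta\Big\}. \tag{3.1}$$
The polynomial plays no role unless $\beta$ is an integer. Lemma 4 shows that $0<\Lambda<\infty$. With $h^*=(\psi_n/L)^{1/\beta}$, definition (1.2) is equivalent to
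$$\kappa\Lambda\,n(h^*)^d\psi_n^\alpha=\lambda\ln n. \tag{3.2}$$

**Definition 1.** A sequence of estimators $\tilde f_n$ is *$b$-accurate* if, for every infinitely differentiable $f_0$,
$$\mathbb E_{f_0}|\tilde f_n-f_0(x_0)|^r\le n^{-\frac{rb}{\alpha b+d}+o(1)}.$$
It is *stably $b$-accurate* if this holds uniformly over the perturbations $\zeta\in\mathcal Z_n$.

**Lower bound for the maximal risk.**

**Theorem 1.** *Let the errors be i.i.d. and independent of the design, with a symmetric density $g$ that has finite Fisher information or satisfies Assumption 2. Every stably $b$-accurate sequence, even one that uses $g$, satisfies*
$$\liminf_{n\to\infty}\psi_n^{-r}R_{n,r}\big[\tilde f_n,\mathbb H_d(\beta,L,M)\big]\ge1\qquad\text{for all }\beta\in(0,b),\ L,M>0.$$
*The word "stably" can be dropped if $g$ has finite Fisher information and, as $t\to0$,*
$$\int g\ln\frac g{g(\cdot+t)}\sim\kappa t^2,\qquad\int g\ln^2\frac g{g(\cdot+t)}=O(t^2). \tag{3.3}$$

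Condition (3.3) holds for the Gaussian, Laplace, logistic, Cauchy and Student laws.

**Remark 1.** Even when $g$, $\beta$ and $L$ are known, the minimax rate is at least $c\varphi_n$. Indeed, take a smooth compactly supported $v$ with $v(0)=1$, and let $\zeta=c\varphi_nv((\cdot-x_0)/\varphi_n^{1/\beta})$ with $c$ small. By Lemma 3, the laws of the data under $f=\zeta$ and under $f=-\zeta$ both have small Kullback divergence from the law with $f=0$ and noise perturbed by $\zeta$. They are therefore close in total variation.

## 4. The adaptive estimator

**Construction.** Let $K$ be the smallest power of $2$ above $\ln\ln n$. Put $h_k=K^{-k}h_0$ and $N_k=nh_k^d$. Let $k_n$ be the largest $k$ with $N_k\ge e^{\sqrt{\ln n}}$. For $w>0$, define sets of continuous functions by
$$\mathcal F_0(w)=\{F:[F]_b\le wh_0^{-b}\},\qquad\mathcal F_k(w)=\Big\{F:\min_{P\in\mathcal P}\|F-P\|_{W(h_k)}\le\frac w{\ln K}\Big\}\quad(k\ge1).$$

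Given an index $\nu\in(0,2]$, put $\varepsilon_k=h_k^b\vee N_k^{-1/\nu}$ for $0\le k\le k_n$. Let $w_k$ be the smallest $w\in\mathcal T\cap[\varepsilon_k,\infty)$ for which some $F\in\mathcal F_k(w)$ satisfies
$$E_{h_k}(F)<\min\big\{(w/\varepsilon_k)^r,\ e^{\ln^2n}\big\}. \tag{4.1}$$
Let $F_k$ be such a function and put $\theta_k=F_k(x_0)$. If no $w$ qualifies, put $w_k=\infty$ and $\theta_k=0$. Since $E_h(F)$ is continuous in $F$ for the sup-norm, we can take for $F_k$ the first suitable term of a fixed dense sequence in $\mathcal F_k(w_k)$. This choice is measurable.

Put $I_0=[\theta_0-w_0,\theta_0+w_0]$. For $1\le k<k_n$, let $I_k$ be the smallest interval containing both $[\theta_k-w_k,\theta_k+w_k]$ and $\theta_{k+1}$. A *pass of index $\nu$* projects a real number successively onto $I_{k_n-1},\dots,I_1,I_0$.

The estimator $\hat f$ starts from $0$, applies a pass of index $\hat\alpha$, then a pass of index $2$, and finally projects onto $[-n,n]$.

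**Main result.**

**Theorem 2.** *Let Assumption 1 or 2 hold, and let $L,M>0$.*

1. *For every $\beta\in(0,b)$,*
$$\limsup_{n\to\infty}\psi_n^{-r}R_{n,r}\big[\hat f,\mathbb H_d(\beta,L,M)\big]\le1.$$
2. *The risk $R_{n,r}[\hat f,\mathbb H_d(b,L,M)]$ is $O(n^{-rb/(2b+d)})$ under Assumption 1, and at most $n^{-rb/(\alpha b+d)+o(1)}$ under Assumption 2. Both bounds are uniform over the perturbations $\zeta\in\mathcal Z_n$.*

**Remark 2.** By part 2, $\hat f$ is stably $b$-accurate. In the setting of Theorem 1, the limit in part 1 therefore exists and equals $1$, and no stably $b$-accurate estimator does better at any single $(\beta,L,M,g)$. If $I(G)=\infty$ in Assumption 1, then $\kappa$ is arbitrary and the error is $o((\ln n/n)^{\beta/(2\beta+d)})$.

**Remark 3.** Combining intervals from nested windows is in the spirit of Lepski [1990] and Goldenshluger and Nemirovski [1997]. The exact constant comes from letting $K$ diverge slowly and including $\theta_{k+1}$ in $I_k$. For each $k$, either $h_k\gg h^*$ or $h_{k+1}\ll h^*$, so no window comparable to $h^*$ needs to be analysed sharply.

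## 5. Applications

**Corollary 1.** *Let the errors be symmetric and independent of the design, with $n^{-1}\sum_i\mathbb P(|\xi_i|\le A)\ge c_0$ for some $A,c_0>0$. Then $R_{n,r}[\hat f,\mathbb H_d(\beta,L,M)]^{1/r}$ is $O((\ln n/n)^{\beta/(2\beta+d)})$ for $\beta<b$, and $O(n^{-b/(2b+d)})$ for $\beta=b$.*

*Proof.* By Helly's theorem, every subsequence has a further subsequence along which Assumption 1 holds. The proof of Theorem 2 applies along it, so the normalized risk cannot tend to infinity along any subsequence. ∎

The noise class of Chichignoud [2011] is covered. There, the $g_i$ are symmetric and unimodal, and $\int\rho''g_i\ge c$ for a contrast with $0\le\rho''\le1$ and $\int\rho''\le2\|\rho'\|_\infty<\infty$. Since $g_i(z)\le1/(2|z|)$, we get $\mathbb P(|\xi_i|\le A)\ge c/2$ for $A=2\|\rho'\|_\infty/c$.

The table lists some values of $(\alpha,\kappa)$.

| Noise | $\alpha$ | $\kappa$ |
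|---|---|---|
| $N(0,\sigma^2)$ | $2$ | $1/(2\sigma^2)$ |
| Cauchy with scale $\sigma(X_i)$, $\sigma$ continuous and positive | $2$ | $1/(4\sigma^2(x_0))$ |
| a fraction $p$ of $N(0,1)$ errors, the others escaping to infinity | $2$ | $p/2$ |
| uniform on $[-\sigma,\sigma]$ | $1$ | $(\ln2)/\sigma$ |

Assumption 2 also covers the semicircle law ($\alpha=3/2$), the arcsine law ($\alpha=1/2$), and mixtures of a Gaussian and a uniform law ($\alpha=1$), whose jumps lie inside the support.

For interior $x_0$ and $\beta<1$, the minimizer in (3.1) is $(1-\|y\|_1^\beta)_+$. Hence $\Lambda=2^d\,\mathrm B(d/\beta,\alpha+1)/(\beta\,(d-1)!)$, where $\mathrm B$ is the beta function. For instance, with $d=1$ and noise uniform on $[-1,1]$,
$$\psi_n=L^{\frac1{\beta+1}}\left(\frac{r(b-\beta)}{2\beta(b+1)}\,\frac{\log_2n}n\right)^{\frac\beta{\beta+1}}.$$

## 6. Proofs of the main results

### 6.1. Proof of Proposition 1

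**Notation.** Put $\omega(w)=\ln(1+\tanh w)=w-\ln\cosh w$. This function is increasing, concave and $2$-Lipschitz, and $\omega(w)\ge w-w^2/2$.

**Auxiliary lemmas.**

**Lemma 1.** *Under Assumption 2, for $f\in\mathbb H_d(\beta,L,M)$ with $\beta\le b$, there is an event $\Omega_0$, determined by the observations in $W'(h_0)$, with $\mathbb P_f(\Omega_0^c)\le e^{-c\ln^2n}$. On it, $\alpha-2(\ln n)^{-1/3}\le\hat\alpha\le\alpha$, and*
$$\hat\pi([a-\eta\varphi_n,a+\eta\varphi_n])\ge\eta(\ln n)^{-C}\qquad(a\in S^*,\ 0<\eta\le1).$$

In the next lemma, $\Phi$ is of the first kind in (2.2) under Assumption 1. Under Assumption 2 it is of the second kind, with one template and one anchor for each $a\in S^*$.

**Lemma 2.** *Let $v\not\equiv0$ be continuous on $Q$ and let $\epsilon\in(0,1)$. There are a list of templates and constants $\eta_v,C>0$ with the following property. Put*
$$\ell_t(y,z)=\inf\omega\big(\Phi(y,z+tv(y)+e)\big),$$
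*the infimum being over $|e|\le\eta_vt$ and over anchors within $\eta_vt$ of the corresponding points of $S^*$. For all small $t$, all large $n$ and all $s\le h_0$, we have $|\ell_t|\le C$ and*
$$\int_Q\!\int\ell_t\,d\bar G_{n,x_0+sy}\,dy\ge(1-\epsilon)\kappa t^\alpha\int_Q|v|^\alpha,\qquad\int_Q\!\int\ell_t^2\,d\bar G_{n,x_0+sy}\,dy\le Ct^\alpha.$$

**Proof of Proposition 1.** Under Assumption 2, take $\Omega_0$ from Lemma 1. Under Assumption 1, let $\Omega_0$ be the whole space. Put $\epsilon'=\epsilon/3$.

*Reduction to finitely many shapes.* Given (2.4), choose $t\in\mathcal T\cap[U,2U)$ and put $v(y)=(f-P)(x_0+sy)/t$ on $Q$. Then $1/2\le\|v\|_\infty\le1$. Also, $v$ is the sum of an element of $\mathcal P$ and a function $w$ with $[w]_\beta\le B$ and zero Taylor polynomial at $0$. By the Arzelà–Ascoli theorem, all such $v$ lie in a fixed compact set $\mathcal K\subset C(Q)$, on which $\|v\|_\infty\ge1/2$ and $\int_Q|v|^\alpha\ge c$.

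Apply Lemma 2 with $\epsilon'$ to each $v_0\in\mathcal K$. Choose $\delta(v_0)\le\min(\eta_{v_0},1/10)/3$ so small that $\int|v_0|^\alpha\ge(1-\epsilon')\int|v|^\alpha$ whenever $\|v-v_0\|_\infty\le\delta(v_0)$. Cover $\mathcal K$ by finitely many of these balls, and let $\eta$ be their smallest radius. Fix $t_0\le1/2$ such that Lemma 2 applies to all the centres for $t\le2t_0$.

Write $y_i=(X_i-x_0)/s$. For the centre $v_0$ of a ball containing $v$, and for $X_i\in W(s)$,
$$Y_i-F(X_i)=\xi_i+tv_0(y_i)+e_i,\qquad|e_i|\le2\delta(v_0)t. \tag{6.1}$$

*Small shifts: $U\le t_0$.* Give the triple $(s,t,v_0)$ the *level* $m=ns^dt^\alpha$, and put $Z=\sum_{X_i\in W(s)}\ell_t(y_i,\xi_i)$. By Lemma 2 and Bernstein's inequality,
$$Z\ge(1-2\epsilon')\kappa m\int_Q|v_0|^\alpha \tag{6.2}$$
with probability at least $1-e^{-cm}$. The right side is at least $(1-\epsilon)\kappa n\int_{W(s)}|f-P|^\alpha$, and at least $cm$.

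Consider the tests with scales $(s,t)$, with the templates of $v_0$, and with anchors within $\eta t$ of the points of $S^*$. By (6.1), each of them gives a product at least $e^Z$. Since $t\ge\varphi_n$, their $\Pi$-mass on $\Omega_0$ is at least $(\ln n)^{-C}$ when $m\ge1$. Hence
$$\ln E_h(F)\ge Z-C\ln\ln n. \tag{6.3}$$

*Large shifts: $U>t_0$.* For each centre, fix a tent $p$ with $\int_Qp>0$ and a sign such that $\pm v_0\ge2/5$ on the support of $p$ in $Q$. By (6.1), $\pm(f-F)\ge3t_0/10$ at the corresponding design points. The test $\Phi=\pm t'p(y)\tanh z$, with $t'\in\mathcal T$, therefore gives a product at least $e^Z$, where now
$$Z=\sum_{X_i\in W(s)}\omega\big(t'p(y_i)\tanh(\pm\xi_i+t_0/4)\big).$$
By symmetry,
$$\int\tanh(\pm z+t_0/4)\,d\bar G_{n,x}=\frac12\int\big[\tanh(z+t_0/4)-\tanh(z-t_0/4)\big]\,d\bar G_{n,x}\ge c$$
for $x\in W(h_0)$. Take $t'\in[c',2c')$, with $c'$ a small constant. Then $\mathbb EZ\ge cns^d$. Give the pair $(s,v_0)$ the level $m=ns^d$. Bernstein's inequality gives
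$$Z\ge cm \tag{6.4}$$
with probability at least $1-e^{-cm}$, and (6.3) holds again when $m\ge1$.

*Conclusion.* Let $m^*$ be the maximum of $1$ and of all the levels at which (6.2) or (6.4) fails. Only $O(\ln^2n)$ triples and pairs have level at least $1$. So $\mathbb P(m^*>z)\le Ce^{-cz}\ln^2n$ for $z\ge1$. Put $V=C(m^*+\ln\ln n)$. If $m>m^*$, then (2.5) and (2.6) follow from (6.2)–(6.4). If $m\le m^*$, their right sides are at most $Cm\le V$.

For item 1, take $s=h_0$. The small-shift levels are $m=4^{j'}$, where $t=2^{j'}h_0^b$ and $j'\ge0$, and the only large-shift level is $nh_0^d$. Summing the failure probabilities shows that the largest failing level has tail at most $Ce^{-cz}$. The loss in (6.3) is at most $C+2\ln(1+j')$ for small shifts and $C\ln\ln n$ for large shifts. In both cases it is at most $C+C\ln m$, and it is absorbed by reducing $c$ in (2.5) and adding a constant to $V_0$.

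For item 2, the perturbation does not affect the observations in $W'(h_0)$. The large-shift argument still applies, because $3t_0/10-1/\ln n\ge t_0/4$. For small shifts, the finitely many templates vanish when $\|y_i\|_\infty<c$, and at the other points $|\zeta(X_i)|^\alpha\le Ct^\alpha m^{-1}\ln^2n$. If $m\ge C'\ln^2n$, the perturbation is thus at most $\eta t$ and can be added to $e_i$ in (6.1). Lower levels are covered by the extra term $C\ln^2n$. ∎

### 6.2. Proof of Theorem 1

**Lemma 3.** *For $g$ as in Theorem 1, $J(t):=\int\mathsf j(g(z-t),g(z+t))\,dz\sim\kappa|t|^\alpha$ as $t\to0$.*

Let $\Lambda_R$ be the infimum of $\int_{RQ}|v|^\alpha$ over the functions on $RQ$ with $v(0)=1$ and $[v+P]_\beta\le1$ for some $P\in\mathcal P$.

**Lemma 4.** *Let $\beta<b$.*

1. *We have $0<\Lambda<\infty$, and $\Lambda_R\uparrow\Lambda$ as $R\to\infty$.*
2. *The infimum (3.1) is approached by pairs $(v,P)$ in which $v$ has compact support, $[v+P]_\beta<1$ and $[P]_\beta<1$. Here $P=0$ if $\beta$ is not an integer, and $P$ is homogeneous of degree $\beta$ otherwise.*

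**Proof of Theorem 1.** We use the two-point scheme of Lepski [1990] and Brown and Low [1996]. Fix $\epsilon\in(0,1)$, and take $(v,P)$ from Lemma 4 with
$$\lambda':=\lambda(1-\epsilon)^{\alpha+d/\beta}\Lambda^{-1}\int_{\mathcal C}|v|^\alpha<\lambda.$$
Put $u=(1-\epsilon)\psi_n$, $h=(u/L)^{1/\beta}$ and $\zeta(x)=u\,v((x-x_0)/h)$. By (3.2), $\zeta\in\mathcal Z_n$. The derivatives of $\zeta$ of order at most $\lfloor\beta\rfloor$ tend to zero uniformly.

If $\beta$ is not an integer, let $f_0=0$. Otherwise let $f_0(x)=LP(x-x_0)\vartheta(\|x-x_0\|_2^\delta)$, where $\vartheta$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1/4]$ and vanishes on $[1/2,\infty)$. The derivatives of order $j\ge1$ of the last factor are $O(\delta\|x-x_0\|_2^{-j})$. For a small fixed $\delta$, we thus have $f_0\in\mathbb H_d(\beta,L,M/2)$. For integer $\beta$, the seminorm is the largest essential supremum of the derivatives of order $\beta$, so it can be checked locally. On a neighbourhood of the support of $\zeta$ we have $f_0+\zeta=u\,(v+P)((\cdot-x_0)/h)$. In both cases, $f_1=f_0+\zeta$ belongs to $\mathbb H_d(\beta,L,M)$ for large $n$.

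Let $\mathbb P_1$ be the law of the data under $f_1$ with the original noise. Let $\mathbb P_0$ be the law under $f_0$ with noise perturbed by $\zeta$. Given $X_i=x$, put $t=\zeta(x)$. The residual $Y_i-f_0(x)$ has density $g_0=\frac12(g(\cdot-t)+g(\cdot+t))$ under $\mathbb P_0$. Under $\mathbb P_1$ it has density $g(\cdot-t)=(1+\phi)g_0$, where $\phi$ is odd and $|\phi|\le1$. By symmetry,
$$\int(1+\phi)\ln(1+\phi)\,g_0=J(t)\ge\frac12\int\phi^2g_0,$$
and $(1+\phi)\ln^2(1+\phi)\le C\phi^2$. By Lemma 3 and (3.2), the variable $\ln(d\mathbb P_1/d\mathbb P_0)$ therefore has mean $(\lambda'+o(1))\ln n$ and variance $O(\ln n)$ under $\mathbb P_1$. Under (3.3), the same holds when $\mathbb P_0$ is the unperturbed law under $f_0$.

Let $\mathcal E=\{|\tilde f_n-f_1(x_0)|\le(1-\epsilon)u\}$. On $\mathcal E$ we have $|\tilde f_n-f_0(x_0)|\ge\epsilon u$, so Markov's inequality gives $\mathbb P_0(\mathcal E)\le n^{-\lambda+o(1)}$. For $\lambda'<\lambda''<\lambda$, Chebyshev's inequality gives
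$$\mathbb P_1(\mathcal E)\le n^{\lambda''}\mathbb P_0(\mathcal E)+o(1)\to0.$$
The risk at $f_1$ is thus at least $(1-o(1))(1-\epsilon)^{2r}\psi_n^r$. Let $\epsilon\to0$. ∎

### 6.3. Proof of Theorem 2

The projection of a point $z$ onto a closed interval $I$ lies between $z$ and any point of $I$. Hence
$$|\operatorname{proj}_Iz-\theta|\le\max\{|z-\theta|,\operatorname{dist}(\theta,I)\}. \tag{6.5}$$
Let $\Omega=\Omega_0\cap\{V\le\ln^2n,\ \ln E^*<\ln^2n\}$. Its complement has probability at most $Ce^{-c\ln^2n}$, and the error never exceeds $2n$. So we may work on $\Omega$. There, by (4.1), $T\le2\ln^2n$ whenever Proposition 1 is applied to $F=F_k$ with $h=h_k$.

By (2.3) and Taylor's formula, $f$ itself satisfies (4.1) and lies in $\mathcal F_k(w)$ once $w$ is large enough. This gives
$$w_k\le2\varepsilon_k(E^*)^{1/r}+CLh_k^\beta\ln K\qquad(k\ge1). \tag{6.6}$$
Distinguishing whether $h_k\ge n^{-1/(\nu b+d)}$ or not, we also get
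$$\varepsilon_k\ge n^{-b/(\nu b+d)}\qquad(k\ge0). \tag{6.7}$$
The *matched pass* is the second pass under Assumption 1 and the first pass under Assumption 2. Its index satisfies $\alpha-2(\ln n)^{-1/3}\le\nu\le\alpha$.

**Proof of part 1.** Fix $\epsilon\in(0,1)$ and $R\ge1$ with $\Lambda_R\ge(1-\epsilon)\Lambda$. Apply Proposition 1 with $B=(2R)^\beta$. Take $s^*\in\mathcal H\cap[Rh^*,2Rh^*)$, and let $k^*$ be the smallest $k$ with $h_k\le h^*/\sqrt K$. Both $h_0/h^*$ and $n(h^*)^d$ grow polynomially, so $3\le k^*<k_n$.

*Step 1: two small windows.* Consider $k\in\{k^*,k^*+1\}$ in the matched pass. By (3.2),
$$cK^{-3d}\ln n\le N_k\psi_n^\alpha\le C\ln n,\qquad Lh_k^\beta\le K^{-\beta/2}\psi_n.$$
It follows that $\psi_ne^{-C(\ln n)^{2/3}}\le\varepsilon_k=o(\psi_n)$. Then (6.6) and (4.1) give
$$w_k\le o(\psi_n)(E^*)^{1/r},\qquad\ln_+E_{h_k}(F_k)\le C(\ln n)^{2/3}+\ln E^*.$$
Take $P\in\mathcal P$ with $\|F_k-P\|_{W(h_k)}\le w_k/\ln K$, and put $u=|P(x_0)-\theta|$. Then $|\theta_k-\theta|\le u+w_k$.

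Either $u\le w_k\vee\varphi_n\vee Lh_k^\beta$, or (2.4) holds with $s=h=h_k$. In the second case, (2.5) and $T\le2\ln^2n$ force $u<1$, and then
$$u^\alpha\le C\psi_n^\alpha K^{3d}\,\frac{(\ln n)^{2/3}+\ln E^*+V}{\ln n}.$$
By (2.3) and the tail bound on $V$, the variable
$$\Delta_1=w_{k^*}+|\theta_{k^*}-\theta|+|\theta_{k^*+1}-\theta|$$
satisfies $\mathbb E_f\Delta_1^r\mathbf 1_\Omega=o(\psi_n^r)$.

Every point of $I_{k^*}$ is within $\Delta_1$ of $\theta$, and $I_{k^*-1}$ contains $\theta_{k^*}$. By (6.5), the error is at most $\Delta_1$ after these two projections, whatever happened before.

*Step 2: large windows.* Consider $k$ with $h_k\ge s^*$, in the matched pass or a later one. This includes all $k\le k^*-2$. Suppose that $\operatorname{dist}(\theta,I_k)>\psi_n$, so that $w_k<\infty$.

There is $P\in\mathcal P$ with $\|F_k-P\|_{W(s^*)}\le o(1)w_k$. For $k\ge1$ this is the definition of $\mathcal F_k$. For $k=0$, the Taylor polynomial of $F_0$ at $x_0$ has error at most $Cw_0(s^*/h_0)^b$. Consequently
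$$u:=|P(x_0)-\theta|\ge\operatorname{dist}(\theta,I_k)+w_k/2, \tag{6.8}$$
and (2.4) holds with $s=s^*$ and $h=h_k$.

Since $u\ge\psi_n=L(h^*)^\beta$, one of the functions $\pm(f-P)(x_0+h^*\cdot)/u$ is admissible for $\Lambda_R$. By (3.2),
$$\kappa n\int_{W(s^*)}|f-P|^\alpha\ge\kappa n(h^*)^du^\alpha\Lambda_R\ge(1-\epsilon)(u/\psi_n)^\alpha\lambda\ln n.$$
As $T\le2\ln^2n<cn(s^*)^d$, the minimum in (2.6) is its second term. On the other hand, (4.1), (6.8) and (6.7) give
$$T\le r\ln(2u/\varepsilon_k)+V\le(\lambda+o(1))\ln n+r\ln(u/\psi_n)+V.$$
Using $\ln x\le x^\alpha/\alpha$, we obtain
$$\operatorname{dist}(\theta,I_k)\le\Delta_2:=\psi_n\Big((1-\epsilon)^{-2}+o(1)+\frac{CV}{\ln n}\Big)^{1/\alpha}.$$
This bound also holds when $\operatorname{dist}(\theta,I_k)\le\psi_n$.

*Step 3: the remaining windows.* Under Assumption 2, we must also treat the second pass when $h_k<s^*$. Suppose that $\operatorname{dist}(\theta,I_k)>\psi_n$. With $P$ chosen as in Step 1, (6.8) holds, and so does (2.4) with $s=h=h_k$. Here $u\ge w_k/2\ge N_k^{-1/2}/2$, so (2.5) gives
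$$T\ge cN_k^{1-\alpha/2}\ge c\,e^{(1-\alpha/2)\sqrt{\ln n}}.$$
This contradicts $T\le2\ln^2n$. Hence $\operatorname{dist}(\theta,I_k)\le\psi_n$.

By (6.5), the three steps give $|\hat f-\theta|\le\Delta_1\vee\Delta_2$ on $\Omega$. All the bounds are uniform in $f$, and every moment of $V/\ln n$ tends to zero. The upper limit in part 1 is therefore at most $(1-\epsilon)^{-2r/\alpha}$. Let $\epsilon\to0$.

**Proof of part 2 under Assumption 1.** Now $\beta=b$. In the second pass, $\varepsilon_0=N_0^{-1/2}=h_0^b=\varphi_n$. Since $f\in\mathcal F_0(w)$ for $w\ge L\varphi_n$, we have $w_0\le C\varphi_n(E^*)^{1/r}$. The Taylor polynomial $P$ of $F_0$ at $x_0$ satisfies $\|F_0-P\|_{W(h_0)}\le Cw_0$.

Put $u=|\theta_0-\theta|$, and add the condition $V_0\le\ln^2n$ to $\Omega$. Either $u\le C'w_0$, or (2.4) holds with $s=h_0$. In the second case, item 1 of Proposition 1 gives $u<1$ and $u^2\le C\varphi_n^2(1+\ln E^*+V_0)$. The second pass ends in $I_0$, so $|\hat f-\theta|\le u+w_0$, and the risk is $O(\varphi_n^r)$.

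Any sequence of perturbations $\zeta_n\in\mathcal Z_n$ preserves Assumption 1 with the same $G$. Taking a nearly worst sequence proves the uniformity.

**Proof of part 2 under Assumption 2.** Fix a small $\delta>0$. Repeat Steps 1–3 with $\beta=b$, $R=1$, and $\psi_n$ replaced by $\psi=n^\delta\varphi_n$. Since $\alpha<2$, the ratio $h_0/h^*$ still grows polynomially. We use item 2 of Proposition 1, so that $T\le C\ln^2n$ for every perturbation.

The quantities $N_{k^*+1}\psi^\alpha$ and $n(s^*)^d\psi^\alpha$ now exceed a positive power of $n$. In Step 1, (6.6) gives $w_k\le C\psi(E^*)^{1/r}$, and (2.5) excludes $u>w_k\vee\psi$. In Step 2, (2.5) excludes $\operatorname{dist}(\theta,I_k)>\psi$. Step 3 is unchanged. Thus $|\hat f-\theta|\le C\psi(E^*)^{1/r}$ on $\Omega$, and $\delta$ is arbitrary. ∎

## 7. Appendix

### 7.1. Proof of Lemma 1

If $N$ is a sum of independent indicators, Bernstein's inequality gives $\mathbb P(|\sqrt N-\sqrt{\mathbb EN}|>x)\le2e^{-cx^2}$. There are at most $n^C$ counts $N^\pm$. Put $\bar D=|\sqrt{\mathbb EN^+}-\sqrt{\mathbb EN^-}|$, and let $\Omega_0$ be the event that $|D-\bar D|\le\frac12\ln n$ for all $(P,s,\tau)$. It has the required probability.

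*Upper bound on $\bar D$.* The triangle inequality in $L_2$ gives
$$\bar D^2\le n\int_{W'(s)}H_\tau\big(P(x)-f(x)\big)\,dx,\qquad H_\tau(v)=\int_v^{v+\tau}\big(\sqrt{g(z)}-\sqrt{g(z-\tau)}\big)^2dz.$$
If $\operatorname{dist}(v,S)\ge A\tau$ with $A\ge2$, the Cauchy–Schwarz inequality gives
$$H_\tau(v)\le\tau^2\int_{v-\tau}^{v+\tau}\big((\sqrt g)'\big)^2\le C\tau^\alpha/A+C\tau^2. \tag{7.1}$$
If $\operatorname{dist}(v,S)<2\tau$, then $H_\tau(v)\le\int_{v-\tau}^{v+\tau}g\le C\tau^\alpha$. So for small $\tau$ we always have $H_\tau\le C\tau^\alpha$ and $\bar D^2\le Cns^d\tau^\alpha$.

*Lower bound on $\bar D$.* For $a\in S^*$, choose $z_a$ with $\int_{z_a}^{z_a+1}\gamma_a\ne\int_{z_a-1}^{z_a}\gamma_a$. Let $\tau\to0$ with $s^\beta+n^{-b}=o(\tau)$. Shifting and rounding the Taylor polynomial of $f$ at $x_1$ gives $P_a\in\mathcal P_n$ with $P_a-f=a+\tau z_a+o(\tau)$ on $W'(s)$. For this polynomial, the ratios $\mathbb EN^\pm/(n(2s)^d\tau^\alpha)$ converge to the two integrals above. Hence $\bar D^2\ge cns^d\tau^\alpha$.

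At $(h_0,\tau_0)$, the two bounds give $\max_PD^2\asymp nh_0^d\tau_0^\alpha$ on $\Omega_0$. The ratio that defines $\hat\alpha$ is therefore $\alpha+O((\ln n)^{-1/2})$. This proves the first claim.

*The anchors.* Take a pair with $s\asymp\varphi_n^{1/\beta}$ and $\tau\asymp\varphi_n(\ln n)^{3/\alpha}$, so that $ns^d\tau^\alpha\asymp\ln^3n$. On $\Omega_0$, both $P_a$ and $P_{-a}$ are edges. Hence $\mathcal A(s,\tau)\supset[a-\tau,a+\tau]$.

Conversely, let $P$ be any edge, so that $\bar D^2\ge\frac14\ln^2n$. By (7.1), the points $x$ with $\operatorname{dist}(P(x)-f(x),S)\ge\tau\ln^2n$ contribute $O(\ln n)$ to the upper bound on $\bar D^2$. So for some $a'\in S$, we have $|P-f-a'|<\tau\ln^2n$ on a fraction at least $c/\ln n$ of $W'(s)$.

We use the inequality of Brudnyi and Ganzburg [1973]: a polynomial of degree at most $l$ that is bounded by $1$ on a fraction $\delta$ of a convex body in $\mathbb R^d$ is bounded by $(4d/\delta)^l$ on the whole body. Since $f$ is within $o(\tau)$ of an element of $\mathcal P$ on $W'(s)$, we get $|P(x_1)-f(x_1)-a'|\le\tau(\ln n)^C$.

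Thus $\mathcal A(s,\tau)$ has measure at most $\tau(\ln n)^C$. The density of $\hat\pi$ on $[a-\tau,a+\tau]$ is then at least $\tau^{-1}(\ln n)^{-C}$, which proves the second claim. ∎

### 7.2. Proof of Lemma 2

*Under Assumption 1.* Choose a compactly supported $q$ in the countable family with $\int(q'-q^2/2)\,dG>(1-\epsilon/2)\kappa$. Since $G$ is symmetric, this remains true when $q$ is replaced by its odd part, and we make this replacement. The rational span of the tents is dense in $L_2(Q)$. So it contains a function $p$ with
$$\int_Qpv\int q'\,dG-\frac12\int_Qp^2\int q^2\,dG>(1-\epsilon/2)\kappa\int_Qv^2.$$
Take $\Phi=tp(y)q(z)$. Then $|\ell_t|\le Ct$, which gives the bounds on $|\ell_t|$ and $\ell_t^2$. Since $q'$ is uniformly continuous, as $t\to0$ we have, uniformly in $(y,z)$,
$$\ell_t(y,z)\ge tp(y)q(z)+t^2\Big(p(y)v(y)q'(z)-\tfrac12p^2(y)q^2(z)-C\eta_v-o(1)\Big).$$
The first term integrates to zero by symmetry. Apply Assumption 1 to $q'$ and $q^2$, and take $\eta_v$ small.

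*Under Assumption 2.* Take templates $\chi_a$, $a\in S^*$, supported in $Q\times[-l,l]$. With exact anchors,
$$\Phi(y,z)=\sum_a\tilde\chi_a\Big(y,\frac{z-a}t\Big),\qquad\tilde\chi_a(y,z)=\tfrac12\big(\chi_a(y,z)-\chi_{-a}(y,-z)\big).$$
For small $t$ the terms have disjoint supports. Moreover $t^{1-\alpha}g(a+t\,\cdot)\to\gamma_a$ locally in $L_1$. Therefore
$$t^{-\alpha}\int_Q\!\int\omega\big(\Phi(y,z+tv(y))\big)g(z)\,dz\,dy\ \longrightarrow\ \Gamma:=\sum_a\int_Q\!\int\omega(\tilde\chi_a(y,z))\,\gamma_a(z-v(y))\,dz\,dy.$$

We first compute $\Gamma$ for an ideal choice. Put $p=\gamma_a(z-v(y))$ and $q=\gamma_a(z+v(y))$. Let $\chi_a$ be $\frac12\ln(p/q)$ clipped to $[-l,l]$, and let it be zero if $|z|>l$ or $p=q=0$. Since $\gamma_{-a}(-z)=\gamma_a(z)$, we have $\tilde\chi_a=\chi_a$. Averaging with the substitution $(a,z)\mapsto(-a,-z)$ gives
$$\Gamma=\sum_a\int_Q\!\int\tfrac12\big(p\,\omega(\chi_a)+q\,\omega(-\chi_a)\big)\,dz\,dy.$$
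The concave function $w\mapsto\frac12(p\,\omega(w)+q\,\omega(-w))$ vanishes at $0$ and has supremum $\mathsf j(p,q)$ at $w=\frac12\ln(p/q)$. So the integrand is nonnegative and increases to $\mathsf j(p,q)$ as $l\to\infty$. By homogeneity, $\Gamma\uparrow\kappa\int_Q|v|^\alpha$.

Fix a large $l$. The templates supported in $Q\times[-l,l]$ are dense in $L_1$ of the finite measure $(p+q)\,dz\,dy$ on that set, and $\omega$ is Lipschitz. Hence there are templates with $\Gamma>(1-\epsilon/2)\kappa\int_Q|v|^\alpha$.

Moving the argument and the anchors by at most $\eta_vt$, with $\eta_v\le1$, changes $\omega(\Phi)$ by at most $C\eta_v$. All these functions are bounded and vanish unless $\operatorname{dist}(z,S)\le Ct$, a set of $g$-measure at most $Ct^\alpha$. Taking $\eta_v$ small proves all three bounds. ∎

### 7.3. Proof of Lemma 3

Let the Fisher information $I$ be finite. Then $\sqrt g$ is absolutely continuous and $4\int((\sqrt g)')^2=I$. Also,
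$$t^{-1}\big(\sqrt{g(\cdot+t)}-\sqrt{g(\cdot-t)}\big)\to2(\sqrt g)'\quad\text{in }L_2.$$
The ratio $\mathsf j(p,q)/(\sqrt p-\sqrt q)^2$ is at most $1$ by (2.1), and it tends to $1/2$ as $p/q\to1$. The density $g$ is continuous, and $(\sqrt g)'=0$ almost everywhere on $\{g=0\}$. Dominated convergence gives $J(t)/t^2\to I/2$.

Under Assumption 2, let $t\downarrow0$ and fix $A\ge2$. By (2.1) and the Cauchy–Schwarz inequality, the region $\operatorname{dist}(z,S)>At$ contributes at most
$$4t^2\int_{\operatorname{dist}(z,S)>(A-1)t}\big((\sqrt g)'\big)^2\le Ct^\alpha A^{\alpha-2}+Ct^2.$$
By rescaling and dominated convergence, the remaining contribution divided by $t^\alpha$ tends to $\sum_a\int_{-A}^A\mathsf j(\gamma_a(z-1),\gamma_a(z+1))\,dz$. Let $A\to\infty$, and note that $J$ is even. ∎

### 7.4. Proof of Lemma 4

We use repeatedly that a bound on $\int_Q|P|^\alpha$ bounds the coefficients of $P\in\mathcal P$. This follows from homogeneity and compactness.

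*1.* A smooth bump shows that $\Lambda<\infty$. The quantity $\Lambda_R$ is nondecreasing in $R$, and $\Lambda_R\le\Lambda$ because $\beta<b$. Write near-minimizers for $\Lambda_R$ as $v_R=w_R-P_R$, where $P_R\in\mathcal P$, $[w_R]_\beta\le1$, and $w_R$ has zero Taylor polynomial at $0$. Then $|w_R(y)|\le C\|y\|_1^\beta$, so the $P_R$ are bounded.

Along a subsequence, $v_R$ converges locally uniformly to some $v=w-P$ with $v(0)=1$ and $[w]_\beta\le1$. Fatou's lemma gives $\int_{\mathcal C}|v|^\alpha\le\lim\Lambda_R$. Hence $\int_{RQ}|P|^\alpha=O(R^{d+\alpha\beta})$, which forces $\deg P\le\beta$. So $v$ is admissible in (3.1), and $\lim\Lambda_R=\Lambda=\int_{\mathcal C}|v|^\alpha>0$.

*2.* Take this minimizer and discard the terms of $P$ of degree below $\beta$, which do not affect the seminorm. For each $y\in\mathcal C$, the Taylor polynomial of $v$ at $y$ is within a constant of $v$ on $y+Q$. So all the derivatives of $v$ of order at most $\lfloor\beta\rfloor$ are bounded. The derivatives of order $\lfloor\beta\rfloor$ of $R^{-\beta}(v+P)(R\,\cdot)$ then converge to those of $P$ as $R\to\infty$. This shows that $[P]_\beta\le1$.

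Let $\vartheta_R=\vartheta(\cdot/R)$, where $\vartheta:\mathbb R^d\to[0,1]$ is smooth and compactly supported, with $\vartheta(0)=1$. Let $|p|=\lfloor\beta\rfloor$. By Leibniz's rule, $\partial^p(\vartheta_Rv)-\vartheta_R\partial^pv$ has sup-norm and Lipschitz constant $O(1/R)$.

The increment of $\vartheta_R\partial^pv+\partial^pP$ between $y'$ and $y$ is the sum of two terms. The first is a convex combination of the increments of $\partial^p(v+P)$ and $\partial^pP$, with weights $\vartheta_R(y)$ and $1-\vartheta_R(y)$. The second is $(\vartheta_R(y)-\vartheta_R(y'))\partial^pv(y')$, which is at most $C(\|y-y'\|_1/R)^{\beta-\lfloor\beta\rfloor}$ in absolute value.

Thus $[\vartheta_Rv+P]_\beta\le1+o(1)$ and $\int|\vartheta_Rv|^\alpha\le\Lambda$. Replacing $y$ by $y/(1+\delta)$ makes both seminorms smaller than $1$ for large $R$, and multiplies the integral by $(1+\delta)^d$. Since $\delta>0$ is arbitrary, the lemma follows. ∎
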